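# Exact delay limits of self-triggered control for nonlinear systems with integrator linearization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hertneck and Allgöwer (2022) proposed a dynamic self-triggered control (STC) mechanism for nonlinear networked systems with transmission delays. We determine how large the delays can be for any sampling mechanism when the feedback is fixed and the loop has the linearization $\dot x=-b\hat x$, $b>0$, as in their example. The delays vary arbitrarily in $[0,\tau]$, every sample is transmitted, and packets arrive in order. We require local exponential stability with respect to both the plant state and the held value. In the small-delay case, STC achieves this if and only if $b\tau<1$. Without the small-delay restriction, the exact condition is $b\tau<5/2$ for one state and $b\tau<\pi/2$ for two or more states. Both values exceed the limit $3/2$ of periodic sampling. Event-triggered control tolerates every delay bound for one state, but has the same limit $\pi/2$ for two or more states.

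*Keywords:* Event-triggered and self-triggered control, time-varying delays, fundamental limitations

## 1. Introduction

Event-triggered control (ETC) monitors the plant to decide when to transmit, whereas self-triggered control (STC) fixes each sampling instant at the preceding one (Heemels et al., 2012; Anta and Tabuada, 2010). For a known plant without disturbances and delays, STC can predict every decision of ETC. Unknown delays remove this equivalence, because the next instant must be fixed before the current packet has arrived.

Sufficient conditions for nonlinear STC with delays are given by Di Benedetto et al. (2013) and Theodosis and Dimarogonas (2018). Hertneck and Allgöwer (2022) obtain asymptotic stability by combining their dynamic mechanism (Hertneck and Allgöwer, 2021) with the hybrid Lyapunov functions of Heemels et al. (2010). Their design has two structural restrictions. Every sampling interval is at least as long as the delay bound, which is the *small-delay case*, and a stabilizing periodic schedule is needed as a fall-back. This leaves open how much delay a better mechanism could tolerate, with or without these restrictions.

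The limits we know of concern other questions: average sampling intervals (Gleizer et al., 2021), bit rates (Khojasteh et al., 2020), or delays and clock offsets when the controller may be redesigned (Middleton and Miller, 2007; Okano et al., 2018). For an integrator, redesign can accommodate large delays (see, e.g., Zhang et al., 2026). For the fixed loop $\dot x(t)=-bx(t-r(t))$, the classical limits on $br$ are $\pi/2$ for constant delays (Hayes, 1950) and $3/2$ for time-varying ones (Myshkis, 1951; Yorke, 1970; Malygina, 2023). These do not cover sampling instants that are chosen by feedback.

In this paper, we determine the exact delay limits for local exponential stability of loops with linearization $\dot x=-b\hat x$. No small-delay STC mechanism, whatever its memory, tolerates $b\tau\ge1$. Without this restriction, STC outperforms every periodic schedule. Its limit is $5/2$ for one state, where ETC has no limit. For several states and an arbitrary small initial held value, both limits equal $\pi/2$.

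We use two ideas from earlier work. One is the overshoot estimate behind the $3/2$ theorem, and our limit for periodic sampling is essentially that theorem. The other is the positivity of Wronskians under delayed negative feedback, established for constant delays by Mallet-Paret and Nussbaum (2013).

Section 2 states the problem. Section 3 gives the impossibility results, and Section 4 gives matching mechanisms and the main theorem. Section 5 treats the example, and Section 6 concludes. Proofs are in the appendix.

### Notation and definitions

We write $|\cdot|$ for the Euclidean norm, $\|(x,u)\|:=\max\{|x|,|u|\}$ and $r_+:=\max\{r,0\}$. The area of the parallelogram spanned by $x$ and $u$ is $|x\wedge u|$.

## 2. Setup

This section describes the loop, the network and the classes of mechanisms. A plant $\dot x=f_p(x,\hat u)$ with the fixed feedback $\hat u=g_c(\hat x)$ gives
$$\dot x=f(x,\hat x),\qquad x(0)=x_0\in\mathbb R^n,\tag{1}$$
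where $\hat x$ is the most recently received sample.

**Assumption 1.** The function $f$ is locally Lipschitz, and $f(x,\hat x)=-b\hat x+o(\|(x,\hat x)\|)$ at the origin for some $b>0$.

This holds, for instance, for $\dot x=J(x)\hat u$ with $J$ smooth and invertible and $g_c(x)=-bJ(x)^{-1}x$.

Samples are taken at instants $0=t_0<t_1<\cdots$, finitely many in each bounded interval. Every sample is transmitted. The arrival times $a_k$ are *admissible* if
$$t_k\le a_k\le t_k+\tau,\qquad a_k\le a_{k+1},$$
where $\tau>0$ is the known delay bound. Let $\sigma(t):=\max\{t_k:a_k\le t\}$, so that $\hat x(t)=x(\sigma(t))$. For $t<a_0$ we set $\sigma(t):=-\infty$, and $x(-\infty):=\hat x_0$ is the initial held value. We write $\xi:=(x,\hat x)$ and $\xi_0:=(x_0,\hat x_0)$.

We compare four classes of deterministic mechanisms.

- **Event-triggered:** whether $t$ is a sampling instant is a function of $\hat x_0$ and $x|_{[0,t]}$.
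- **Self-triggered:** $t_{k+1}\in(t_k,\infty]$ is a function of $\hat x_0,x(t_0),\dots,x(t_k)$.
- **Small-delay:** self-triggered, with $t_{k+1}-t_k\ge\tau$ for all $k$.
- **Periodic:** $t_k=kh$ for some $h>0$.

The first class contains the second, which contains the other two. The mechanism of Hertneck and Allgöwer (2022) is a small-delay mechanism.

**Definition 1.** A mechanism is *stabilizing* if there are $\rho,C,\alpha>0$ such that, for all $\|\xi_0\|\le\rho$ and all admissible arrival times, the solution exists for all $t\ge0$ and satisfies $\|\xi(t)\|\le Ce^{-\alpha t}\|\xi_0\|$.

Our goal is to find all $\tau$ for which each class contains a stabilizing mechanism. By rescaling time, we take $b=1$ everywhere except in Theorem 1 and the remarks after it.

## 3. Limits on the tolerable delay

In this section, we reduce the problem to the linear loop
$$\dot x(t)=-x(\sigma(t))\tag{2}$$
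and state the impossibility results. The reduction needs care, because a mechanism may depend discontinuously on its measurements.

We call $t_k$ *quiet* if $k=0$ or $t_k-t_{k-1}\ge\tau$. All earlier packets have then arrived, and the loop restarts from the *state* $(x(t_k),x(t_{k-1}))$, or from $\xi_0$ if $k=0$. A *routine* is a mechanism that starts at a quiet instant, taken as time $0$, reads and samples $x$ only on a fixed grid $h\mathbb N_0$, and ends at a later quiet instant within a fixed time.

**Proposition 1.** *Let Assumption 1 hold.*

*(a) Consider one of the first three classes, or one fixed period. Suppose that (2) has an initial state from which, for every large $T$, the network can force $\|\xi(t)\|\ge1$ at some $t\in[T,2T]$, however the sampling instants are chosen within the constraints of the class. In the self-triggered cases, the network learns $t_{k+1}$ at time $t_k$. Then no such mechanism is stabilizing for (1).*

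*(b) Suppose that a self-triggered (event-triggered) routine takes every state of (2) of norm $1$ to a state of norm less than $1/2$, for all admissible arrival times. Then (1) has a stabilizing self-triggered (event-triggered) mechanism with sampling intervals in a compact subset of $(0,\infty)$.*

*Proof.* See Appendix A.1.

For several states we also track areas. Fix the sampling and arrival times, and let $X=(w,y)$ be the planar solution of (2) with $X(-\infty)=(1,0)$ and $X(0)=(0,1)$. Every solution of (2) with these times is $x=y\,x_0+w\,\hat x_0$. The Wronskian $\omega(s,t):=w(s)y(t)-y(s)w(t)$ satisfies
$$\omega(-\infty,t)=1\quad(0\le t\le a_0),\qquad \omega(s,t)=\int_s^t\omega(\sigma(r),s)\,dr\quad(0\le s\le t).\tag{3}$$

Call a pair $s\le t$ *pending* if $\sigma(r)\le s$ for all $r\in[0,t)$. If $(s,t)$ is pending and $0\le s<r<t$, then $(\sigma(r),s)$ is pending. Moreover, $\sigma(r)$ is either $s$, or $-\infty$, or a sampling instant below $s$. Induction on the number of sampling instants below $s$ therefore gives
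$$\omega(s,t)\ge0\quad\text{for every pending pair}.\tag{4}$$

**Proposition 2.** *Let Assumption 1 hold. There is no stabilizing*

1. *small-delay mechanism if $\tau\ge1$,*
2. *periodic mechanism if $\tau\ge3/2$,*
3. *self-triggered mechanism if $\tau\ge5/2$,*
4. *event-triggered mechanism if $\tau\ge\pi/2$ and $n\ge2$.*

*Proof.* See Appendix A.2.

## 4. Self-triggered control up to the limits

We now construct mechanisms that match Proposition 2, first for one state and then for several.

### 4.1 General idea: bursts and pauses

Consider a scalar loop with $x=1$ and a nearly zero held value. Sample rapidly until $x$ has just crossed zero, and then stop. The packets still in transit cause an unknown overshoot. For $\tau\ge1$, it lies approximately between $0$ and $\tau-1/2$.

The last sample is tiny and negative, so the state afterwards drifts back slowly at a known speed. The length of the pause can thus be chosen to center the interval of possible states at zero. This multiplies the amplitude by at most about $(\tau-1/2)/2$, which is below one precisely if $\tau<5/2$.

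To make this precise, fix $\bar\tau>\tau$ with $1\le\bar\tau\le5/2$ and a target $\theta^*\in(0,1)$. For a small $\lambda$ with $1/\lambda\in\mathbb N$, put
$$\Theta:=\bar\tau-\tfrac12,\qquad h:=\lambda^5,\qquad N(x,u):=\max\{|x|,|u|/\lambda\}.$$

**Algorithm 1** (for a scalar solution $z$ of (2) with state $(z_0,u)\ne0$).

1. Scale $z$ so that $z_0\ge0$ and $N(z_0,u)=1$.
2. If $z_0<\sqrt\lambda$, sample with period $h$ up to the first instant $\ell\ge0$ with $z(\ell)\le\lambda^4$, and end with a sample at $\ell+3$.
3. Otherwise rescale so that $z_0=1$. Sample with period $h$, let $\ell_1$ be the first instant with $z(\ell_1)\le\lambda^4$, and continue up to $\ell:=\ell_1+\lambda^2$.
4. If $z(\ell)\le-\lambda^4$, end with a sample at the first grid point after $\ell+\theta^*/|z(\ell)|$. Otherwise end with a sample at $\ell+3$.

Let $g$ be the ratio of the final to the initial value of $N$. Let $D:=\omega(\ell,t_{\rm end})\ge0$, where $t_{\rm end}$ is the final instant. For the realized times, $D$ is the determinant of the linear map from the initial to the final state.

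**Proposition 3.** *For every $\delta>0$ and all sufficiently small $\lambda$, Algorithm 1 is a self-triggered routine. If it ends in Step 2, then $g\le\delta$. Otherwise there is a $\theta\in[0,\Theta]$, depending on the execution, with*
$$g\le|\theta-\theta^*|+\delta,\qquad D\le\Theta\theta+\delta.$$

*Proof.* See Appendix A.3.

### 4.2 Several states and the main result

For $n\ge2$, Algorithm 1 can be aimed at only one direction, and it may increase areas. We therefore first make $x$ and $\hat x$ almost parallel by a *plain burst*, which samples at $0,h,\dots,\ell$ and then at $\ell+3$. For $\tau>3/2$, the network can make the state grow during such a burst. The next result shows that any growth is accompanied by a loss of area.

**Proposition 4.** *There is an absolute constant $C_0$ such that, if $\tau+h<\pi/2$, every plain burst satisfies*
$$G^{1/16}D\le C_0\,e^{-(\pi/2-\tau-h)\ell/250},$$
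*where $G:=\max_{[0,\ell+3]}|X|\ge1$ and $D:=\omega(\ell,\ell+3)$.*

*Proof.* See Appendix A.4.

The exponent $1/16$ is large enough for Algorithm 1 to undo the growth without restoring the area. This leads to the main result.

**Theorem 1.** *Let Assumption 1 hold. A class contains a stabilizing mechanism in the sense of Definition 1 if and only if $b\tau$ is strictly below the following value.*

| Class | $n=1$ | $n\ge2$ |
|---|---|---|
| Small-delay | $1$ | $1$ |
| Periodic | $3/2$ | $3/2$ |
| Self-triggered | $5/2$ | $\pi/2$ |
| Event-triggered | $\infty$ | $\pi/2$ |

*Below these values, the sampling intervals can be kept in a compact subset of $(0,\infty)$. In the small-delay class, periodic sampling with period $1/b$ is stabilizing whenever $b\tau<1$.*

*Proof.* See Appendix A.5.

**Remark 1.** Parts 1–3 of Proposition 2 remain valid if only $\hat x_0=0$ is allowed, which is the standing assumption of Hertneck and Allgöwer (2022). Part 4 uses an initial held value that is not parallel to $x_0$, as permitted in their Remark 2. It needs only a constant, known delay.

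**Remark 2.** The impossibility results extend to linearizations $\dot x=-K\hat x$ where $K$ has a real eigenvalue $b>0$, by starting in the eigenspace. For part 4, the eigenspace must have dimension at least two. We do not claim that the bounds are exact for general $K$.

## 5. Example

We apply the theorem to the example of Theodosis and Dimarogonas (2018) and Hertneck and Allgöwer (2022). Its closed loop is
$$\dot x=-x\sin^2(x^2)-\hat x\cos(\hat x^2)\cos(x^2)=-\hat x+O(\|(x,\hat x)\|^5),$$
so $n=1$ and $b=1$. Hertneck and Allgöwer use $\tau=0.0004$ s and a fall-back period of $0.0123$ s.

By Theorem 1, no choice of Lyapunov functions, parameter sets or dynamic variable gives a small-delay mechanism exponential stability at $\tau=1$ s. Sampling once per second achieves it for every smaller delay bound. A design that drops the small-delay restriction but keeps a stabilizing periodic fall-back is limited to $\tau<1.5$ s. General STC tolerates exactly the bounds $\tau<2.5$ s, and ETC tolerates all bounds.

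These statements are local. The design of Hertneck and Allgöwer also certifies an explicit region of attraction, which our mechanisms do not.

## 6. Conclusion

For local exponential stability of loops with linearization $\dot x=-b\hat x$, we have found the exact delay limits of four classes of sampling mechanisms. In the small-delay case, self-triggering adds no delay tolerance. With several packets in transit it does, and the gain depends on whether the plant has one state or more. Exact limits for general linearizations, for a prescribed region of attraction or for a prescribed network load remain open.

## References

Anta, A. and Tabuada, P. (2010). To sample or not to sample: Self-triggered control for nonlinear systems. *IEEE Trans. Autom. Control*, 55(9).

Di Benedetto, M.D., Di Gennaro, S. and D'Innocenzo, A. (2013). Digital self-triggered robust control of nonlinear systems. *Int. J. Control*, 86(9).

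Gleizer, G. de A., Madnani, K. and Mazo Jr., M. (2021). Self-triggered control for near-maximal average inter-sample time. arXiv:2105.03110.

Hayes, N.D. (1950). Roots of the transcendental equation associated with a certain difference-differential equation. *J. London Math. Soc.*, 25.

Heemels, W.P.M.H., Johansson, K.H. and Tabuada, P. (2012). An introduction to event-triggered and self-triggered control. *Proc. IEEE Conf. Decision and Control*.

Heemels, W.P.M.H., Teel, A.R., van de Wouw, N. and Nešić, D. (2010). Networked control systems with communication constraints: Tradeoffs between transmission intervals, delays and performance. *IEEE Trans. Autom. Control*, 55(8).

Hertneck, M. and Allgöwer, F. (2021). Dynamic self-triggered control for nonlinear systems based on hybrid Lyapunov functions. arXiv:2109.06657.

Hertneck, M. and Allgöwer, F. (2022). Dynamic self-triggered control for nonlinear systems with delays. arXiv preprint, February 2022.

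Khojasteh, M.J., Tallapragada, P., Cortés, J. and Franceschetti, M. (2020). The value of timing information in event-triggered control. *IEEE Trans. Autom. Control*, 65(3).

Mallet-Paret, J. and Nussbaum, R.D. (2013). Tensor products, positive linear operators, and delay-differential equations. *J. Dynam. Differential Equations*, 25. arXiv:1210.0919.

Malygina, V.V. (2023). The Myshkis 3/2 theorem and its generalizations. *Siberian Math. J.*, 64(6), 1372–1384.

Middleton, R.H. and Miller, D.E. (2007). On the achievable delay margin using LTI control for unstable plants. *IEEE Trans. Autom. Control*, 52(7).

Myshkis, A.D. (1951). On solutions of linear homogeneous differential equations of the first order of stable type with a retarded argument. *Mat. Sbornik*, 28(70).

Okano, K., Wakaiki, M., Yang, G. and Hespanha, J.P. (2018). Stabilization of networked control systems under clock offsets and quantization. *IEEE Trans. Autom. Control*, 63(6).

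Theodosis, D. and Dimarogonas, D.V. (2018). Self-triggered control under actuator delays. *Proc. IEEE Conf. Decision and Control*.

Yorke, J.A. (1970). Asymptotic stability for one dimensional differential-delay equations. *J. Differential Equations*, 7.

Zhang, K.-K., Fridman, E. and Wang, P. (2026). Fixed-time stabilization of systems with nilpotent matrices in the presence of large unknown delays. arXiv:2607.24595.

## Appendix A

### A.1 Proof of Proposition 1

Let $\xi$ and $\xi^{\rm lin}$ solve (1) and (2) with the same initial state and the same sampling and arrival times. For each $T$, Gronwall's inequality gives
$$\sup_{[0,T]}\|\xi^{\rm lin}\|\le e^T\|\xi_0\|,\qquad \sup_{[0,T]}\|\xi-\xi^{\rm lin}\|=o(\|\xi_0\|),\tag{5}$$
uniformly over the sampling and arrival times.

(a) Let $\xi_0$ be the given state, and suppose that a mechanism is stabilizing. Choose a large $T$ with $Ce^{-\alpha T}\|\xi_0\|<1/2$. Start (1) at $r\xi_0$, and let the network apply its strategy for (2) to the instants that the mechanism produces. Arrivals at or after $t_k$ do not affect $x|_{[0,t_k]}$, so the result is the solution for one admissible arrival sequence. By (5), $\|\xi(t)\|\ge r-o(r)$ at some $t\in[T,2T]$. This is a contradiction for small $r$.

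(b) We first show that the routine can be made tolerant to small reading errors. A *scenario* $\zeta$ consists of an initial state of norm $1$ and a number $\alpha_j\in[jh,jh+\tau]$ for each grid point within the maximal duration. A packet sent at $jh$ arrives at the maximum of the $\alpha_i$ over the packets sent so far. This generates exactly the admissible arrival times. Scenarios form a compact set, and for fixed sampling instants the linear solution $x$ depends continuously on $\zeta$.

There are finitely many lists $H$ of decisions. For a set $S$ of scenarios, call $(H,S)$ *$\nu$-winning* if some continuation of $H$ ends in time, at a quiet instant, with norm below $1/2$, for all $\zeta\in S$ and all later reading errors of size at most $\nu$. We claim that if $S$ is compact and $(H,S)$ is $0$-winning, then $(H,U)$ is $\nu$-winning for some open $U\supset S$ and some $\nu>0$.

We use backward induction on $H$. If the routine has ended, the claim follows from continuity. Otherwise let $R(\zeta)$ be the next exact reading. For each $v\in R(S)$, some decision leads to a $0$-winning pair with the compact set $S\cap R^{-1}(v)$. The induction hypothesis gives $U_v$ and $\nu_v$ for this pair. By compactness, there is $r_v>0$ such that
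$$\operatorname{dist}(\zeta,S)\le r_v\ \text{ and }\ |R(\zeta)-v|\le3r_v\quad\Longrightarrow\quad\zeta\in U_v.$$
Finitely many of the open balls with center $v$ and radius $r_v$ cover $R(S)$. For sufficiently small $U$ and $\nu$, every perturbed reading is within $2r_v$ of one of these centers, and then $\zeta\in U_v$. Taking the decision for that center proves the claim.

Apply the error-tolerant routine to (1), dividing all readings by the norm of the initial state. By (5), for small initial states these are readings of (2) with errors below $\nu$. The routine thus multiplies the norm of the state by at most $3/4$, in bounded time and with bounded amplification in between. Repeating it proves (b). At the zero state, we sample at intervals $h\lceil\tau/h\rceil$. ∎

### A.2 Proof of Proposition 2

We verify the hypothesis of Proposition 1(a). In parts 1–3 the solution stays on one coordinate axis and starts at $x_0=1$, $\hat x_0=0$.

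*Part 1.* Write $x_k:=x(t_k)$, $x_{-1}:=0$ and $h_k:=t_{k+1}-t_k\ge1$. Delays $d_k\in[0,1]$ are admissible and give
$$x_{k+1}=(1-h_k)x_k+d_k(x_k-x_{k-1}).$$
Suppose that $|x_k|\ge1$ and $x_kx_{k-1}\le0$, as is the case for $k=0$.

- If $h_k\ge2$, choose $d_k=0$. The same two conditions then hold at $k+1$.
- If $h_k<2$, choose $d_k=(h_k-1)x_k/(x_k-x_{k-1})\in[0,1)$ and $d_{k+1}=1$. Then $x_{k+1}=0$ and $x_{k+2}=-x_k$, so the conditions hold at $k+2$.

We have $|x|\ge|x_k|$ on $[t_k,a_k]$ and $\hat x=x_k$ on $[a_k,a_{k+1})$. In the second case, also $x=-x_k$ on $[a_{k+1},t_{k+2}]$. Hence $\|\xi(t)\|\ge1$ for all $t$, even if sampling stops.

*Parts 2 and 3.* The network plays in rounds. A round starts at a sampling instant at which all packets, including the new one, are delivered. After shifting time and scaling, $x(0)=\hat x(0)=1$. It suffices to force $|x(q)|\ge1$ at a time $q\in[2,T]$ that is either a sampling instant or equal to $T$. A round that ends before the absolute time $T$ can then be followed by another, so some round ends in $[T,2T]$.

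For part 2, let $h$ be the period. If $h\ge2$, then $x(h)=1-h\le-1$. If $h<2$, delay all further packets by $3/2$. Then $x(t)=1-t$ on $[0,h+3/2]$, and for $1\le v\le1+h$,
$$x(\tfrac32+v)=-\tfrac12-v+\int_0^vh\lfloor s/h\rfloor\,ds\le-\tfrac12-v+\tfrac12(v-\tfrac h2)^2\le-1-\tfrac h2+\tfrac{h^2}8\le-1.$$
The interval $[5/2,5/2+h]$ contains a sampling instant, which we take as $q$.

For part 3, the network withholds all packets up to the last sampling instant $p\in[0,2)$. It recognizes $p$ because the next instant $p'\ge2$ is announced then. Let $q:=\min\{p',T\}$. A sample taken at $s\le p$ has the value $1-s$. Consider two options for the packets sent in $(0,p]$: deliver them all at time $p$ (early), or give each the delay $5/2$ (late).

For late delivery, $\sigma(t)\le\min\{p,(t-5/2)_+\}$ on $[0,q)$. Thus
$$x_{\rm late}(t)\le1-t+\tfrac12(t-\tfrac52)_+^2\le-1\qquad\text{for }2\le t\le\min\{q,\tfrac92\}.$$
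This settles the case $q\le9/2$. It also settles the case $p\le1$, in which $x_{\rm late}$ is nonincreasing on $[0,q]$.

In the remaining case, $1<p<2$ and $q>p+5/2$, so
$$x_{\rm early}(q)-x_{\rm late}(q)\ge\int_p^{p+5/2}\big(p-(t-\tfrac52)_+\big)\,dt=\tfrac52p-\tfrac12p^2\ge2.$$
One of the two options therefore gives $|x(q)|\ge1$.

*Part 4.* Use the constant delay $\pi/2$, so that $\sigma(r)\le r-\pi/2$. Let $F(d):=\sin\min\{d,\pi/2\}$ for $d\in[0,\infty]$. We claim that $\omega(s,t)\ge F(t-s)$ for every pending pair. This holds for $s=-\infty$ and for $s=t$. The induction used for (4) then gives
$$\omega(s,t)\ge\int_s^tF(s-\sigma(r))\,dr\ge\int_s^{\min\{t,s+\pi/2\}}\cos(r-s)\,dr=F(t-s).$$
The pair $(\sigma(t),t)$ is pending, so $|X(\sigma(t))|\,|X(t)|\ge\omega(\sigma(t),t)\ge1$. Embedded in $\mathbb R^n$, $X$ is thus a solution of (2) with $\|\xi(t)\|\ge1$ for all $t$. ∎

### A.3 Proof of Proposition 3

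Take $\lambda$ so small that $\tau+h<\bar\tau$. All $O$- and $o$-terms refer to $\lambda\to0$ and are uniform over states and arrival times.

*Step 2.* Here $|u|\le\lambda$. On $[0,\ell]$, the solution rises by at most $\tau\lambda$ before $a_0$ and falls with speed at least $\lambda^4$ afterwards. Hence $\ell$ is bounded for fixed $\lambda$, all inputs are $O(\sqrt\lambda)$, and $0\le z(\ell)\le\lambda^4$. It follows that $g=O(\sqrt\lambda)$.

*The gain in Steps 3 and 4.* After rescaling, $z_0=1$, $|u|\le\sqrt\lambda$ and $N(z_0,u)\ge1$. On $[0,a_0]$ we have $z=1+o(1)$, so $a_0<\ell_1$. On $[a_0,\ell_1]$, the solution falls with speed between $\lambda^4$ and $1+o(1)$. Thus $\ell_1$ is bounded for fixed $\lambda$, and
$$0<z(\ell_1-r)\le\min\{1,r\}+o(1)\quad(0\le r\le\ell_1),\qquad z=O(\lambda^2)\ \text{ on }[\ell_1,\ell].$$

Let $\theta:=-z(\ell+\tau)$. Since $\sigma(t)\ge t-\bar\tau$ on $[a_0,\ell+\tau]$, integrating (2) from $\ell_1$ gives
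$$-o(1)\le\theta\le\int_0^{\bar\tau}\min\{1,r\}\,dr+o(1)=\Theta+o(1).$$

If $z(\ell)\le-\lambda^4$, the pause has a length between $\tau$ and $\lambda^{-4}+h$, and $z(t_{\rm end})=\theta^*-\theta+o(1)$.

Otherwise $z$ fell by less than $2\lambda^4$ on $[\ell_1,\ell]$, so a sample below $2\lambda^2$ was active at some time in this interval. That sample was taken after $a_0$. By the monotonicity of $z$ on $[a_0,\ell_1]$, it and all later samples up to $\ell$ are $O(\lambda^2)$. Hence $z(t_{\rm end})=o(1)$.

In both cases $|z(\ell)|/\lambda=o(1)$, and therefore $g\le|\theta-\theta^*|+o(1)$.

*The determinant.* Since $z=y+uw$, we have $\omega(s,t)=w(s)z(t)-z(s)w(t)$. On $[0,\ell_1]$, the function $q:=-w/z$ satisfies $q(0)=0$ and $\dot q=\omega(\sigma(t),t)/z^2\ge0$ by (4). Moreover, $w(t)=-t$ on $[0,a_0]$, and
$$\dot w(t)=q(\sigma(t))\,|\dot z(t)|\ge0\qquad\text{on }[a_0,\ell_1].$$
In particular, $-a_0\le w\le0$ on $[0,\ell_1]$.

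Let $c:=a_0+1-\bar\tau\le\min\{a_0,1\}$. For $t\in[a_0,\ell_1]$ we have $t-a_0\ge1-z(t)-o(1)$, and hence
$$q(\sigma(t))\ge\min\{a_0,(t-\bar\tau)_+\}-o(1)\ge(c-z(t))_+-o(1).$$
Integrating with respect to $z$ gives
$$w(\ell_1)\ge-a_0+\tfrac12c_+^2-o(1)\ge-a_0+c-\tfrac12-o(1)=-\Theta-o(1).$$

Also $w(\ell)=w(\ell_1)+o(1)$ and $w(\ell+\tau)=O(1)$. By (3), $\omega(\ell,\cdot)$ is constant on $[\ell+\tau,t_{\rm end}]$, so
$$D=-w(\ell)\theta-z(\ell)w(\ell+\tau)\le\Theta\theta+o(1).$$
Replacing $\theta$ by the nearest point of $[0,\Theta]$ completes the proof. ∎

### A.4 Proof of Proposition 4

Here $C$ denotes absolute constants. As $|X(t)|\le e^t$, we may assume that $\ell>8$. For the analysis, continue the periodic sampling beyond $\ell$, with delay $\tau$. This does not change $X$ on $[0,\ell+\tau]$. For $s\ge0$, define
$$a(s):=\min\{t:\sigma(t)\ge s\},\qquad \epsilon(s):=\tfrac\pi2+s-a(s),\qquad E:=\int_0^\ell\epsilon(s)\,ds.$$
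The function $a$ is nondecreasing, and $a(s)\le t$ is equivalent to $s\le\sigma(t)$. Also $\pi/2-\tau-h\le\epsilon\le\pi/2$. We prove
$$G\le Ce^{3E/2},\qquad D\le Ce^{-\kappa E},\qquad\kappa:=\frac4{\pi^2(\pi+1)}>0.0978.\tag{6}$$
This implies the proposition, because $\kappa-3/32>1/250$.

*The bound on $G$.* Let $\Phi$ solve $\dot\Phi(t)=-\Phi(t-\pi/2)$, with $\Phi(0)=1$ and $\Phi(t)=0$ for $t<0$. For $t\ge\pi/2$, put $Q(t):=\int_0^{\pi/2}\cos s\,\Phi(t-s)\,ds$. Integration by parts gives $\ddot Q=-Q$, with $Q(\pi/2)=1$ and $\dot Q(\pi/2)=0$, so $Q(t)=\sin t$. It also gives
$$\Phi(t)=Q(t)+\frac{\dot Q(t)}{\sqrt3}+\int_0^{\pi/2}\Big(1-\sin s-\frac{\cos s}{\sqrt3}\Big)\dot\Phi(t-s)\,ds.$$
The kernel changes sign only at $\pi/6$ and has $L^1$-norm $\sqrt3-1-\pi/6<0.21$. Hence $|\Phi|\le(2/\sqrt3)/0.79<3/2$.

For $t\ge2$, write $\dot X(t)=-X(t-\pi/2)+d(t)$. Then
$$|d(t)|\le\big(\tfrac\pi2-t+\sigma(t)\big)\max_{[0,t]}|X|.$$
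Variation of constants and Gronwall's inequality give
$$\max_{[0,\ell]}|X|\le C\exp\Big(\tfrac32\int_2^\ell\big(\tfrac\pi2-t+\sigma(t)\big)dt\Big).$$
Up to a bounded error, $\int_2^\ell(t-\sigma(t))\,dt$ and $\int_0^\ell(a(s)-s)\,ds$ both equal the area of $\{(s,t)\in[0,\ell]^2:s\le t<a(s)\}$. The exponent is therefore at most $3E/2+C$. The last three time units of the actual burst add a factor of at most $e^3$.

*A nonincreasing functional.* For $t\ge2$, let $M(s,t):=\omega(\sigma(s),\sigma(t))$ if $\sigma(t)<s\le t$, and $M(s,t):=0$ otherwise. The pair $(\sigma(s),\sigma(t))$ is pending in the first case, so $M\ge0$. From (3),
$$m(t):=\omega(\sigma(t),t)=\int M(s,t)\,ds,\qquad M(t,t')=\int_{s\le\sigma(t')}M(s,t)\,ds\quad(t\le t'<a(t)).\tag{7}$$
Thus $M(t,\cdot)$ is nondecreasing on $[t,a(t))$ and is at most $m(t)$. For $T\ge2$, define
$$\Omega(T):=\iint_{s\le T<t}M(s,t)\cos(a(s)-t)\,ds\,dt.$$

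Let $T\ge6$. By (7), $m(T)=\iint_{s\le\sigma(T)<t}M(s,t)\,ds\,dt$. For fixed $s$, both $M(s,t)$ and $\cos(a(s)-t)$ are nondecreasing in $t\in(\sigma(T),a(s))$. This interval has length at most $\pi/2$, so the mean of the cosine on it is at least $2/\pi$. Chebyshev's integral inequality gives
$$\Omega(\sigma(T))\le m(T)\le\tfrac\pi2\,\Omega(\sigma(T)).\tag{8}$$
Since $\sigma(a(\ell))=\ell$, we obtain $D=m(a(\ell))\le\frac\pi2\Omega(\ell)$.

The function $\Omega$ is absolutely continuous. Write $v(s):=a(s)-T$ and $\epsilon:=\epsilon(T)$. For $\sigma(T)<s\le T$ we have $0<v(s)\le\pi/2-\epsilon$. By (7), for almost every $T\ge2$,
$$\begin{aligned}-\dot\Omega(T)&=\int M(s,T)\cos v(s)\,ds-\int_T^{a(T)}M(T,t)\cos(a(T)-t)\,dt\\&=\int M(s,T)\big[\cos v(s)-\cos(v(s)+\epsilon)\big]ds\\&\ge\frac{4\epsilon}{\pi^2}\int M(s,T)\,(v(s)+\epsilon)\,ds.\end{aligned}\tag{9}$$
The last step uses two facts for $r=v+\epsilon\le\pi/2$. Concavity gives $\cos v-\cos r\ge\frac\epsilon r(1-\cos r)$, and $1-\cos r\ge4r^2/\pi^2$. In particular, $\Omega$ is nonincreasing.

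*The bound on $D$.* We may assume that $\Omega(\ell)>0$. Put
$$L(T):=\log\frac{\Omega(2)}{\Omega(T)},\qquad Y(T):=L(\sigma(T))-L(\sigma(\sigma(T))).$$
Let $T\in[8,\ell]$. The probability density $M(\cdot,T)/m(T)$ is supported in $[T-\pi/2,T]$. By (7) and (8), it is at most $1/\mu$, where $\mu:=\frac2\pi e^{-Y(T)}$.

The function $v_+$ is nondecreasing. Hence the mean $\bar v$ of $v$ under this density is at least the mean of $v_+$ over the leftmost subinterval of length $\mu$. This gives
$$\bar v\ge\frac\pi2\int_0^\mu\big(r-\epsilon(T-\tfrac\pi2+r)\big)dr\ge\frac{1-2Y(T)}\pi-\bar\epsilon(T),$$
where $\bar\epsilon(T):=\frac\pi2\int_0^{2/\pi}\epsilon(T-\frac\pi2+r)\,dr$. Since $m(T)\ge\Omega(T)$, (9) yields
$$\frac{\pi^2}4\dot L\ge\frac\epsilon\pi-\frac2\pi\epsilon Y+\epsilon^2-\epsilon\bar\epsilon.\tag{10}$$

We integrate (10) over $[8,\ell]$. By the Cauchy–Schwarz inequality, $\int_8^\ell\epsilon\bar\epsilon\le\int_0^\ell\epsilon^2$, so the last two terms contribute at least $-C$.

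For the term with $Y$, note that $\sigma(\sigma(T))<s\le\sigma(T)$ is equivalent to $a(s)\le T<a(a(s))$. This interval has length at most $\pi/2$. On it, $a(T)\ge a(a(s))$, and so $\epsilon(T)\le\pi/2-(a(a(s))-T)$. Fubini's theorem gives
$$\int_8^\ell\epsilon Y\,dT\le\int_2^\ell\dot L(s)\int_{a(s)}^{a(a(s))}\epsilon(T)\,dT\,ds\le\frac{\pi^2}8L(\ell).$$
Consequently $(\frac{\pi^2}4+\frac\pi4)L(\ell)\ge E/\pi-C$, that is, $L(\ell)\ge\kappa E-C$. As $\Omega(2)\le C$, this proves (6). ∎

### A.5 Proof of Theorem 1

Necessity follows from Proposition 2 and the inclusions between the classes. We prove sufficiency. Periodic mechanisms involve no decisions, so for them uniform exponential stability of (2) carries over to (1) by the usual principle of linearized stability. In the other cases we use Proposition 1(b).

*Small-delay, $\tau<1$.* With period $1$ and delays $d_k$, the samples satisfy
$$x_{k+1}=d_k(x_k-x_{k-1}),\qquad x_{k+1}-x_k=-(1-d_k)x_k-d_kx_{k-1}.$$
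Hence $R_k:=\max\{|x_k|,|x_{k-1}|,|x_k-x_{k-1}|\}$ is nonincreasing, and $|x_j|\le\tau R_k$ for all $j>k$. The second identity then gives $R_{k+3}\le\tau R_k$.

*Periodic, $\tau<3/2$.* We recall the classical argument. Choose $h$ and $\bar\tau\in[1,3/2)$ with $\tau+h\le\bar\tau$, so that $\Theta\in[1/2,1)$. Let $z$ be a component of the solution, with $|z|\le R$ on $[T-3\bar\tau,T]\subset[\tau,\infty)$. Let $t^\circ\le\infty$ be its first zero in $[T-\bar\tau,\infty)$. Then $|z|$ is nonincreasing on $[T,t^\circ]$, and it decays at least at the exponential rate $1$ on $[T+\bar\tau,t^\circ]$.

If $t^\circ$ is finite, then $|z(t^\circ-r)|\le R\min\{1,r\}$ for $0\le r\le\bar\tau$. On an interval of constant sign that follows, only samples older than $t^\circ$ can increase $|z|$, so $|z|\le\Theta R$ there. The same estimate applies at every later zero. Thus $|z|\le\Theta R$ after $T+\bar\tau+1$, and iteration gives uniform exponential decay.

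*Self-triggered, $n=1$, $\tau<5/2$.* Choose $\bar\tau\in(\tau,5/2)$ with $\bar\tau\ge1$, and set $\theta^*=\Theta/2<1$. Proposition 3 gives $g\le\Theta/2+\delta<1$ for small $\delta$. Since $\|\cdot\|\le N\le\|\cdot\|/\lambda$, a bounded number of executions of Algorithm 1 forms the required routine.

*Self-triggered and event-triggered, $n\ge2$, $\tau<\pi/2$.* Take $\bar\tau=\pi/2$ and $\theta^*=0.99$, so that $\Theta<1.071$. Then
$$|\theta-\theta^*|^{1/16}\,\Theta\theta<1\qquad\text{for all }\theta\in[0,\Theta].$$
Indeed, for $\theta\le0.93$ both factors are below one. For $\theta\ge0.93$, the product is at most $0.081^{1/16}\cdot1.071^2<0.99$.

An execution that ends in Step 2 is a plain burst, so it has $D\le C_0$ by Proposition 4. By Proposition 3, we can therefore fix $\delta$ and then $\lambda$ such that $\tau+h<\pi/2$ and every execution satisfies
$$g+\delta\le0.995,\qquad(g+\delta)^{1/16}D\le1.\tag{11}$$
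An execution has bounded duration. Along any solution of (2) with the same times, it thus multiplies $N$ by at most some constant $K$.

For a state $(x,u)$, let $A:=|x\wedge u|$ and $I:=N^{1/16}A$. Choose a unit vector $c$ parallel to the longer of $x$ and $u/\lambda$, and execute Algorithm 1 for the scalar solution $c^\top x(\cdot)$. The component of the state along $c$ has weighted norm $N$, and the orthogonal component has weighted norm $A/(\lambda N)$. The values after the execution therefore satisfy
$$N^+\le gN+\frac{KA}{\lambda N},\qquad A^+=DA.$$
If $N\ge1/2$ and $I\le I_0:=\delta\lambda/(8K)$, then $A/N^2\le8I_0$, and so $N^+\le(g+\delta)N$. By (11),
$$N^+\le0.995N,\qquad I^+\le I.\tag{12}$$

The routine begins with a plain burst. From a state of norm $1$, this gives $N\le2G/\lambda$ and $A\le D$. By Proposition 4, a sufficiently large fixed length $\ell$ ensures $I\le I_0$. We then execute Algorithm 1 until $N<1/2$. By (12) and $G\le e^{\ell+3}$, the number of executions is bounded.

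*Event-triggered, $n=1$, any $\tau$.* Fix $0<\delta<1/(4(\tau+1))$, and let $R:=\tau+2$ and $h:=\delta/R$. First consider a state of norm at most $R$ with $|x_0|>\delta$, say $x_0>\delta$. Let $t_1$ be the first grid time with $x\le-\delta$. It occurs within bounded time, and $x(t_1)\in[-2\delta,-\delta]$.

The solution keeps falling until this sample arrives, and then rises with a speed in $[\delta,2\delta]$. End at the first grid time $t\ge t_1+\tau$ with $x(t)\ge0$. This also occurs within bounded time, and the final state has norm at most $2\delta(\tau+1)<1/2$.

It remains to treat a state of norm $1$ with $|x_0|\le\delta$. Sample at the first grid time $t\ge\tau$. The new state $(x(t),x_0)$ has norm at most $R$. End if $|x(t)|\le\delta$, and otherwise continue as in the first case. ∎
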